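# On the Estimation Bound for Variational Inference in Biclustering Models: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Biclustering models group the rows and the columns of a data matrix through latent labels, and they are commonly fitted by maximizing a mean-field evidence lower bound. Fang and Li (2021) gave a finite-sample bound on the parameter error of the global maximizer. We give a short, self-contained proof of this bound in their setting: a fixed number of non-vanishing classes, a fixed block parameter matrix with distinct rows and distinct columns, a compact parameter set, and a likelihood that is log-concave in the parameter with finite, strictly concave expected logarithm. The proof rests on a single one-sided inequality for the likelihood ratio. It needs no preliminary recovery of the labels, no Taylor expansion and no tail condition on the responses, and it removes the variational approximation term from the bound. The same inequality also gives their exponential classification bound. Both results allow entries missing completely at random.

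## 1. Introduction

Many data sets are two-way tables in which both modes fall into groups, such as examinees against test questions, tissue samples against genes, and customers against products. Clustering both modes at once goes back to Hartigan (1972). In the latent block model (Govaert and Nadif, 2003), each row and each column carries a hidden label, and the two labels determine the law of the corresponding entry.

The likelihood of this model is a sum over all labelings, so one usually maximizes a variational lower bound instead (Govaert and Nadif, 2008). The main theorem of Fang and Li (2021, Theorem 3) concerns the global maximizer for an $m_1\times m_2$ matrix with $J_1\times J_2$ blocks. Under the assumptions recalled in Section 3, it bounds the mean squared error of the block parameters, with high probability, by a constant times

$$\frac{J_1J_2+m_1\log J_1+m_2\log J_2}{m_1m_2},$$

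plus an exponentially small term attributed to the variational approximation.

In this paper we prove that theorem by the following argument. The estimator does at least as well as the true parameters with the true labels, so some labeling makes its likelihood ratio not too small. Markov's inequality, applied to the square root of the likelihood ratio, shows that such a labeling yields a fitted matrix close to the true one. A plurality vote in each true class then shows that the block parameters are close. The estimated labels never have to be analyzed.

Section 2 recalls the model. Section 3 gives the assumptions and results and compares them with earlier work. Section 4 contains all proofs, and Section 5 concludes.

**Notation.** We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$ and $m=\min\{m_1,m_2\}$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, the point mass at $x$ is $\delta_x$, and $d_{TV}$ is total variation distance. A star marks true values. Positive constants $c,C$ may change from line to line. All constants depend only on the fixed model $(f,\mathcal B,\theta^*,\gamma_1,\gamma_2,J_1,J_2)$, and never on the sample sizes, the observation rate $p$ or the deviation level $t$.

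## 2. Preliminary

Let $\{f_b:b\in\mathcal B\}$ be probability densities with respect to a common measure. The labels $z^*_{1i}\sim\pi_1^*$ on $[J_1]$ and $z^*_{2j}\sim\pi_2^*$ on $[J_2]$ are independent. Given the labels, the responses are independent with

$$Y_{ij}\sim f_{\Theta^*_{ij}},\qquad \Theta^*_{ij}=\theta^*_{z^*_{1i}z^*_{2j}},\qquad i\in[m_1],\ j\in[m_2].$$

Each pair $(i,j)$ belongs to the observed set $\Omega$ with probability $p\in(0,1]$, independently of everything else. Full observation is the case $p=1$.

For a labeling $z\in\mathcal Z=[J_1]^{m_1}\times[J_2]^{m_2}$ and a matrix $\theta\in\mathcal B^{J_1\times J_2}$, put

$$\Theta_{ij}=\theta_{z_{1i}z_{2j}},\qquad \pi(z)=\prod_i\pi_1[z_{1i}]\prod_j\pi_2[z_{2j}].$$

**Variational approximation.** The mean-field family consists of the product distributions $q(z)=\prod_i\phi_{1i}[z_{1i}]\prod_j\phi_{2j}[z_{2j}]$. The evidence lower bound is

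$$\mathrm{ELBO}(\theta,\pi,q)=\mathbb E_{z\sim q}\sum_{(i,j)\in\Omega}\log f_{\Theta_{ij}}(Y_{ij})-KL(q\|\pi).$$

A *relabeling* permutes the names of the row classes and of the column classes simultaneously in $\theta$, $\pi$ and $q$. It leaves the ELBO unchanged.

## 3. Estimation Bound of the Variational Estimator

We work under the four assumptions of Fang and Li (2021).

**Assumption A1.** The rows of $\theta^*$ are pairwise distinct, and so are its columns.

We denote by $\Delta>0$ the smallest distance between two rows or between two columns of $\theta^*$.

**Assumption A2.** The entries of $\theta^*$ lie in a compact convex set $\mathcal B\subset\mathbb R^d$ with non-empty interior. If $d\ge2$, either $\mathcal B$ is a polytope or these entries are interior points.

Fang and Li state their bound for a real matrix $\theta$. This is the case $d=1$, where $\mathcal B$ is any compact interval and true values at its endpoints are allowed. Convexity is implicit in their concavity assumption A4. We include $d\ge2$ to cover vector parameters. The proofs also apply when each $\theta_{kl}$ is maximized over a compact subset of $\mathcal B$ containing the true values. Hence any compact subset of an open convex domain on which A4 holds is covered, because it lies in a polytope inside that domain.

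**Assumption A3.** There are constants $\gamma_1,\gamma_2>0$ such that $\pi^*_s[k]\in[\gamma_s,1-\gamma_s]$ for $s=1,2$ and all $k\in[J_s]$.

This forces $2\le J_s\le1/\gamma_s$, so the numbers of classes are bounded. It also implies that the uniform distribution on $[J_s]$ satisfies the same constraints.

**Assumption A4.** For each $y$, the function $b\mapsto\log f_b(y)$ is finite, continuous and concave on $\mathcal B$. Each function $h_{kl}(b)=\mathbb E_{Y\sim f_{\theta^*_{kl}}}\log f_b(Y)$ is finite and strictly concave on $\mathcal B$.

Fang and Li ask for two derivatives, but continuity is enough here. Examples are Gaussian responses with known variance, Bernoulli and multinomial responses with probabilities bounded away from zero, and Poisson responses with means in a compact subinterval of $(0,\infty)$.

The variational estimator $(\hat\theta,\hat\pi,\hat q)$ is any maximizer of the ELBO over $\theta\in\mathcal B^{J_1\times J_2}$, proportions $\pi$ obeying the constraints in A3, and product distributions $q$. The factors of $\hat q$ are $\hat\phi_{1i}$ and $\hat\phi_{2j}$.

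### 3.1. Theoretical Results

Put

$$M=J_1J_2+m_1\log J_1+m_2\log J_2,\qquad \rho=J_1e^{-\gamma_1m_1/8}+J_2e^{-\gamma_2m_2/8}.$$

**Parameter consistency.** The main result is the following.

**Theorem 1.** *Under Assumptions A1–A4 there is a constant $C_1$ such that, for all $m_1,m_2$ and $p$, with probability at least $1-2e^{-M}-\rho$, every variational estimator satisfies, after relabeling,*

$$\frac{\|\hat\theta-\theta^*\|_F^2}{J_1J_2}\le\frac{C_1(J_1J_2+m_1\log J_1+m_2\log J_2)}{p\,m_1m_2}.$$

Since $M\ge4$, the failure probability is at most

$$e^{-C_3M}+(m_1+m_2)\max\{J_1,J_2\}e^{-C_3m},\qquad C_3=\min\{\gamma_1,\gamma_2\}/8.$$

So the case $p=1$ gives Theorem 3 of Fang and Li (2021), without its additional error term $\max\{J_1,J_2\}e^{-C_2m}$.

**Classification consistency.** The next result is not used for Theorem 1, but it follows from the same lemmas.

**Theorem 2.** *Under Assumptions A1–A4 there are constants $c_0,c_1,C>0$ with the following property. If $1+\log(m_1m_2)\le t\le c_1pm$, then with probability at least $1-2e^{-t}-\rho$, every variational estimator satisfies, after relabeling,*

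$$d_{TV}(\hat\phi_{1i},\delta_{z^*_{1i}})\le J_1e^{-c_0pm_2},\qquad d_{TV}(\hat\phi_{2j},\delta_{z^*_{2j}})\le J_2e^{-c_0pm_1}\qquad\text{for all }i,j,\tag{1}$$

*and $\|\hat\theta-\theta^*\|_F^2\le Ct/(pm_1m_2)$. Moreover, for a constant $c_2>0$ and all $m_1,m_2,p$, the bounds (1) hold with probability at least $1-(m_1+m_2)\max\{J_1,J_2\}e^{-c_2pm}$.*

For $p=1$ the last assertion is Theorem 1 of Fang and Li. For $p<1$, our two theorems give the bounds on $\hat\theta$ and on the labels in their Theorem 5.

When $pm$ exceeds a large multiple of $\log(m_1m_2)$, Theorem 2 gives a squared error of order $\log(m_1m_2)/(pm_1m_2)$. This is compatible with their minimax lower bound. Our constants depend on $\Delta$, while the supremum in that bound allows $\Delta$ to shrink with the sample sizes.

**Connection to the literature.** Fang and Li (2021) describe their analysis as using separate concentration inequalities for the variational parameters and for the model parameters. We compare with that description, as we have not had access to their supplementary proofs.

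A second route shows that the marginal likelihood and the ELBO are asymptotically equivalent to the complete likelihood. It was developed for networks by Celisse et al. (2012) and Bickel et al. (2013), and Gaucher and Klopp (2021) used it with missing links. Brault et al. (2020) carried it out for latent block models in one-dimensional exponential families, treating three types of labelings separately. It gives asymptotic normality, which we do not prove, but it does not give the finite-sample bound above.

A third route shows that the criterion is uniformly close to a population version with a well-separated maximizer. See Bickel and Chen (2009) and Flynn and Perry (2020) for profile likelihood, and Zhao et al. (2024) for the ELBO of a degree-corrected model. The uniform deviation is of order $\sqrt{Mm_1m_2}$ in our setting, so by itself it yields only the square root of the rate in Theorem 1.

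Gao et al. (2016) obtain the rate $M/(pm_1m_2)$ for least squares estimation of the matrix $\Theta^*$, under sub-Gaussian noise and with growing numbers of classes allowed. Liu et al. (2026) study the iterates of variational EM in sparse stochastic block models, which is a different question from ours.

**Technical ideas.** Several of our devices are borrowed.

- The weighted union bound for square roots of likelihood ratios is in the style of Barron and Cover (1991) and Wong and Shen (1995).
- Testing a variational objective at a candidate concentrated near the truth is standard (Pati et al., 2018; Zhang and Gao, 2020).
- Shrinking the parameter set toward a point, to exploit concavity, comes from the analysis of universal portfolios by Blum and Kalai (1999).
- Lemma 1 uses the familiar convexity argument along rays (Hjort and Pollard, 1993).
- Lemma 3 is a confusion-matrix bound, related to the separation bounds of Brault et al. (2020) and Zhao et al. (2024).

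The simplification comes from combining them. Only upper deviations of the likelihood ratio matter, and these are controlled by the fact that densities integrate to one. Moreover, there are already exponentially many labelings, so an exponentially fine grid for $\theta$ costs only a constant factor. On such a grid, first moments suffice to control the rounding error with exponentially high probability.

## 4. Proofs

Assumptions A1–A4 are in force throughout. A binomial variable with mean $\mu$ falls below $\mu/2$ with probability at most $e^{-\mu/8}$. Hence, outside an event of probability $\rho$, every true class of mode $s$ has at least $\gamma_sm_s/2$ members. We condition on such a labeling $z^*$ from now on.

Define the log-likelihood ratio and the squared error of the fitted matrix by

$$R(\theta,z)=\sum_{(i,j)\in\Omega}\log\frac{f_{\Theta_{ij}}(Y_{ij})}{f_{\Theta^*_{ij}}(Y_{ij})},\qquad D(\theta,z)=\sum_{i\in[m_1],\,j\in[m_2]}\|\Theta_{ij}-\Theta^*_{ij}\|^2.$$

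Both are invariant under relabeling of $(\theta,z)$, and $R$ is concave in $\theta$. Let $n_1(z)$ and $n_2(z)$ count the rows and the columns at which $z$ differs from $z^*$, and let $n=n_1+n_2$. Writing $q$ in place of $z$ in any of these functions means averaging over $z\sim q$.

Up to a term that depends on none of $\theta,\pi,q$, the ELBO equals $R(\theta,q)-KL(q\|\pi)$. Comparing the estimator with $(\theta^*,\pi,\delta_{z^*})$ gives

$$R(\hat\theta,\hat q)\ge KL(\hat q\|\hat\pi)+\log\pi(z^*)\qquad\text{for every feasible }\pi.\tag{2}$$

### 4.1. Three Lemmas

**Lemma 1.** *There is $\kappa>0$ such that $\int\sqrt{f_af_b}\le1-\kappa\|b-a\|^2$ for every entry $a$ of $\theta^*$ and every $b\in\mathcal B$.*

*Proof.* It suffices to treat one entry $a=\theta^*_{kl}$. Let $Y\sim f_a$ and $\ell_b=\log\{f_b(Y)/f_a(Y)\}$. Since $\mathbb Ee^{\ell_b}=1$,

$$1-\int\sqrt{f_af_b}=\tfrac12\,\mathbb E(e^{\ell_b/2}-1)^2\ge\tfrac18\,\mathbb E(\ell_b)_+^2 .$$

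So we need a positive lower bound for $g(b)=\mathbb E(\ell_b)_+^2/\|b-a\|^2$ over $b\ne a$.

If $g(b)=0$, then $\ell_b\le0$ and $\mathbb Ee^{\ell_b}=1$, so $\ell_b=0$ almost surely and $h_{kl}(b)=h_{kl}(a)$. This is impossible, because $a$ maximizes $h_{kl}$ by Jensen's inequality and $h_{kl}$ is strictly concave. Thus $g$ is positive. It is also lower semicontinuous by Fatou's lemma.

By A2 there is $r>0$ such that the ray from $a$ through any other point of $\mathcal B$ stays in $\mathcal B$ for length at least $r$. For an interior point, take the distance to the boundary. For an interval or a polytope, take the least distance to a facet hyperplane not containing $a$. On the compact set $\{b\in\mathcal B:\|b-a\|\ge r\}$, the function $g$ has a positive minimum.

Any remaining $b\neq a$ equals $a+\lambda(b'-a)$ with $b'\in\mathcal B$, $\|b'-a\|=r$ and $0<\lambda<1$. Concavity and $\ell_a=0$ give $\ell_b\ge\lambda\ell_{b'}$, hence $g(b)\ge g(b')$. ∎

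The next lemma is the only probabilistic estimate on the responses.

**Lemma 2.** *Let $t\ge1+\log(m_1m_2)$, and let $w:\mathcal Z\to[0,\infty)$ be non-random with $\sum_ze^{-w(z)}\le1$. With probability at least $1-2e^{-t}$,*

$$R(\theta,z)\le-2\kappa pD(\theta,z)+4w(z)+Ct\qquad\text{for all }\theta\in\mathcal B^{J_1\times J_2},\ z\in\mathcal Z.$$

*Proof.* Fix a closed axis-parallel cube $Q\subset\mathcal B$, with side $\eta>0$. Put $\epsilon=e^{-2t}<1/2$ and $G=(\mathcal B\cap\epsilon\eta\mathbb Z^d)^{J_1\times J_2}$. Then $\log|G|\le Ct$.

*On the grid.* For fixed $(\theta',z)$, independence and Lemma 1 give

$$\mathbb Ee^{R(\theta',z)/2}=\prod_{i,j}\Big(1-p+p\int\sqrt{f_{\Theta'_{ij}}f_{\Theta^*_{ij}}}\Big)\le e^{-\kappa pD(\theta',z)}.$$

Therefore the sum of $|G|^{-1}\exp\{R(\theta',z)/2+\kappa pD(\theta',z)-w(z)\}$ over $G\times\mathcal Z$ has mean at most one. By Markov's inequality, with probability at least $1-e^{-t}$ every term is at most $e^t$. In that case

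$$R(\theta',z)\le-2\kappa pD(\theta',z)+2w(z)+Ct\qquad\text{for all }\theta'\in G,\ z\in\mathcal Z.\tag{3}$$

*Off the grid.* Let

$$W=\sum_{i,j}\sum_v\big|\log f_v(Y_{ij})-\log f_{\Theta^*_{ij}}(Y_{ij})\big|,$$

where $v$ runs over the vertices of $Q$. A concave function on a cube is smallest at a vertex, so $R(u,z)\ge-W$ for all $u\in Q^{J_1\times J_2}$ and all $z$. By A4, $\mathbb EW\le Cm_1m_2\le Ce^t$. By Markov's inequality again, $\epsilon W\le C$ with probability at least $1-e^{-t}$.

Suppose both events hold, and take any $\theta$. Each set $(1-\epsilon)\theta_{kl}+\epsilon Q$ is a cube of side $\epsilon\eta$ inside $\mathcal B$, so it contains a point of $\epsilon\eta\mathbb Z^d$. Hence $\theta'=(1-\epsilon)\theta+\epsilon u$ belongs to $G$ for some $u\in Q^{J_1\times J_2}$. Concavity of $R$ and boundedness of $\mathcal B$ give

$$(1-\epsilon)R(\theta,z)\le R(\theta',z)+\epsilon W,\qquad |D(\theta',z)-D(\theta,z)|\le C\epsilon m_1m_2\le C.$$

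Together with (3), this yields $(1-\epsilon)R(\theta,z)\le-2\kappa pD(\theta,z)+2w(z)+Ct$. Divide by $1-\epsilon\in[1/2,1]$. ∎

The last lemma is deterministic.

**Lemma 3.** *For every $\theta\in\mathcal B^{J_1\times J_2}$ and every product distribution $q$, there is a relabeling of $(\theta,q)$ after which*

$$D(\theta,q)\ge c\max\big\{m_1m_2\|\theta-\theta^*\|_F^2,\ m_2n_1(q),\ m_1n_2(q)\big\}.$$

*Proof.* Let $\beta=\min_s\gamma_s/(2J_s)$. For each true row class $k$, choose the label $\sigma(k)$ that receives the most mass from its members, so that

$$\sum_{i:\,z^*_{1i}=k}\phi_{1i}[\sigma(k)]\ge\beta m_1.$$

Choose $\tau(l)$ for each true column class in the same way. Put $\tilde\theta_{kl}=\theta_{\sigma(k)\tau(l)}$. In $D(\theta,q)$, keep only the terms with $z_{2j}=\tau(z^*_{2j})$, and then only those with $z_{1i}=\sigma(z^*_{1i})$. This gives

$$D(\theta,q)\ge\beta m_2\sum_{i,k'}\phi_{1i}[k']\sum_l\|\theta_{k'\tau(l)}-\theta^*_{z^*_{1i}l}\|^2\ge\beta^2m_1m_2\|\tilde\theta-\theta^*\|_F^2.\tag{4}$$

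If $\|\tilde\theta-\theta^*\|_F\ge\Delta/2$, then $D(\theta,q)\ge cm_1m_2$. The claim then holds without relabeling, because all three quantities in the maximum are at most $Cm_1m_2$.

Otherwise $\tilde\theta$ has distinct rows and distinct columns, so $\sigma$ and $\tau$ are permutations. Relabel so that both are the identity and $\tilde\theta=\theta$. Then (4) gives the first bound. For $k'\ne k$, row $k'$ of $\theta$ is at distance at least $\Delta/2$ from row $k$ of $\theta^*$. So the middle expression in (4) is at least $\beta m_2n_1(q)\Delta^2/4$, which is the second bound. The third follows by symmetry. ∎

### 4.2. Proof of Theorem 1

Take $\pi$ uniform in (2). Since $KL\ge0$, we get $R(\hat\theta,\hat q)\ge-\log|\mathcal Z|\ge-M$. The left side is an average, so some labeling $z$ has $R(\hat\theta,z)\ge-M$.

Apply Lemma 2 with $w\equiv M$ and $t=M$. This is allowed because $|\mathcal Z|\le e^M$, and because $J_1,J_2\ge2$ implies $M\ge1+\log(m_1m_2)$. With probability at least $1-2e^{-M}$,

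$$-M\le R(\hat\theta,z)\le-2\kappa pD(\hat\theta,z)+CM.$$

Thus $D(\hat\theta,z)\le CM/p$. Lemma 3 with $q=\delta_z$ gives $m_1m_2\|\hat\theta-\theta^*\|_F^2\le CM/p$ after relabeling. Removing the conditioning on $z^*$ adds $\rho$ to the failure probability. ∎

**Remark.** The only property of the estimator used here is that $R(\hat\theta,z)\ge-M$ for some $z$. Theorem 1 therefore also holds for any point whose ELBO is within $M$ of the maximum, with a larger constant. It also holds for the maximum likelihood estimator over the same parameter set, which satisfies $\sum_z\hat\pi(z)e^{R(\hat\theta,z)}\ge e^{-M}$.

### 4.3. Proof of Theorem 2

The constant $c_1$ will be taken sufficiently small, and $c,C$ do not depend on it. We use two observations. First, since $t\le c_1pm$, the relabeling in Lemma 3 gives

$$t\,n(q)\le CtD(\theta,q)/m\le\tfrac14\kappa pD(\theta,q).\tag{5}$$

Second, since $m_se^{-t}\le1$, every feasible $\pi$ satisfies

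$$\sum_z\pi(z)e^{-tn(z)}\le\pi(z^*)\prod_{s=1}^2\Big(1+\frac{e^{-t}}{\gamma_s}\Big)^{m_s}\le A\,\pi(z^*),\qquad A=e^{1/\gamma_1+1/\gamma_2}.\tag{6}$$

*Step 1: removing the cost of the labels.* Let $H(z)$ be the minimum of $n$ over the relabelings of $z$. By (6) with $\pi$ uniform, $\sum_ze^{-tH(z)}\le J_1!J_2!A$. So Lemma 2 applies with $w=tH+\log(J_1!J_2!A)$. By (5) with $q=\delta_z$, we have $4tH(z)\le\kappa pD(\theta,z)$. Averaging over $z\sim q$, we find that with probability at least $1-2e^{-t}$,

$$R(\theta,q)\le-\kappa pD(\theta,q)+Ct\qquad\text{for all }\theta,q.\tag{7}$$

The remaining steps are deterministic on this event.

*Step 2: the parameter bound.* Relabel the estimator as in Lemma 3. Jensen's inequality and (6) give

$$-KL(\hat q\|\hat\pi)-t\,n(\hat q)\le\log\sum_z\hat\pi(z)e^{-tn(z)}\le\log A+\log\hat\pi(z^*).$$

Insert this into (2) with $\pi=\hat\pi$, and use (5):

$$R(\hat\theta,\hat q)\ge-t\,n(\hat q)-\log A\ge-\tfrac14\kappa pD(\hat\theta,\hat q)-\log A.$$

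Comparison with (7) shows that $pD(\hat\theta,\hat q)\le Ct$, and hence $R(\hat\theta,\hat q)\ge-Ct$. By Lemma 3,

$$\|\hat\theta-\theta^*\|_F^2\le\frac{Ct}{pm_1m_2},\qquad n(\hat q)\le\frac{Ct}{pm}\le Cc_1\le\frac12 .$$

*Step 3: the label bound.* Fix a row $i$. Let $q^k$ be $\hat q$ with the factor $\hat\phi_{1i}$ replaced by $\delta_k$, and put $R_k=R(\hat\theta,q^k)$. As a function of this one factor, the ELBO equals $\sum_k\phi[k]R_k-KL(\phi\|\hat\pi_1)$ plus a constant. Its unique maximizer is $\hat\phi_{1i}[k]\propto\hat\pi_1[k]e^{R_k}$. Also $\max_kR_k\ge R(\hat\theta,\hat q)\ge-Ct$, because $R(\hat\theta,\hat q)$ is an average of the $R_k$. Therefore

$$\hat\phi_{1i}[k]\le\gamma_1^{-1}e^{R_k+Ct}.\tag{8}$$

Let $k\ne z^*_{1i}$. The true class of $i$ contains another row $i'$, since its size is at least $\gamma_1m_1/2\ge\gamma_1/(2c_1)\ge2$. Under $q^k$, row $i$ puts all its mass on $k$, while row $i'$ puts at most $n(\hat q)\le1/2$ there. So no label receives more than half the mass of both rows, and $n_1(q^k)\ge1/2$ under every relabeling.

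Lemma 3 now gives $D(\hat\theta,q^k)\ge cm_2$, and (7) gives $R_k\le-cpm_2+Ct$. Since $1\le t\le c_1pm_2$, inequality (8) yields $\hat\phi_{1i}[k]\le e^{-cpm_2/2}$ for small $c_1$. Summing over $k\ne z^*_{1i}$ proves (1) for rows. Columns are symmetric, and removing the conditioning adds $\rho$ to the failure probability.

*Step 4: the last assertion.* Put $t=c_1pm$, $J=\max\{J_1,J_2\}$ and $c_2=\min\{c_1/2,\gamma_1/8,\gamma_2/8\}$. If $t<1+\log(m_1m_2)$, then

$$(m_1+m_2)Je^{-c_2pm}\ge4\sqrt{m_1m_2}\,e^{-t/2}>1,$$

and there is nothing to prove. Otherwise $m\ge1/c_1\ge2$, the first assertion applies, and

$$2e^{-t}+\rho\le3Je^{-c_2pm}\le(m_1+m_2)Je^{-c_2pm}.\qquad∎$$

## 5. Conclusion

Under Assumptions A1–A4, the estimation bound of Fang and Li (2021) follows from two applications of Markov's inequality, concavity of the log-likelihood and a plurality vote. The variational approximation adds no error term. Changing the weights in the same inequality, and using the optimality of a single factor of $\hat q$, gives the classification bound as well. As in their work, the estimator is a global maximizer and the numbers of classes are bounded. We have not revisited their bounds for the class proportions, their minimax lower bound or their analysis of coordinate ascent. It would be interesting to track the constants when $J_1$ and $J_2$ grow and $\Delta$ shrinks.

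## References

A. R. Barron and T. M. Cover. Minimum complexity density estimation. *IEEE Transactions on Information Theory*, 37(4), 1991.

P. J. Bickel and A. Chen. A nonparametric view of network models and Newman–Girvan and other modularities. *Proceedings of the National Academy of Sciences*, 106(50), 2009.

P. J. Bickel, D. Choi, X. Chang, and H. Zhang. Asymptotic normality of maximum likelihood and its variational approximation for stochastic blockmodels. *Annals of Statistics*, 41(4), 2013.

A. Blum and A. Kalai. Universal portfolios with and without transaction costs. *Machine Learning*, 35(3), 1999.

V. Brault, C. Keribin, and M. Mariadassou. Consistency and asymptotic normality of latent block model estimators. *Electronic Journal of Statistics*, 14(1), 2020. arXiv:1704.06629.

A. Celisse, J.-J. Daudin, and L. Pierre. Consistency of maximum-likelihood and variational estimators in the stochastic block model. *Electronic Journal of Statistics*, 6, 2012.

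G. Fang and P. Li. On variational inference in biclustering models. In *Proceedings of the 38th International Conference on Machine Learning*, PMLR 139:3111–3121, 2021.

C. J. Flynn and P. O. Perry. Profile likelihood biclustering. *Electronic Journal of Statistics*, 14(1), 2020. arXiv:1206.6927.

C. Gao, Y. Lu, Z. Ma, and H. H. Zhou. Optimal estimation and completion of matrices with biclustering structures. *Journal of Machine Learning Research*, 17, 2016.

S. Gaucher and O. Klopp. Optimality of variational inference for stochastic block model with missing links. In *Advances in Neural Information Processing Systems*, 2021. arXiv:2111.03305.

G. Govaert and M. Nadif. Clustering with block mixture models. *Pattern Recognition*, 36(2), 2003.

G. Govaert and M. Nadif. Block clustering with Bernoulli mixture models: Comparison of different approaches. *Computational Statistics & Data Analysis*, 52(6), 2008.

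J. A. Hartigan. Direct clustering of a data matrix. *Journal of the American Statistical Association*, 67(337), 1972.

N. L. Hjort and D. Pollard. Asymptotics for minimisers of convex processes. Technical report, 1993.

B. Liu, J. Wang, and M.-C. Yue. Optimal community recovery by spectrally initialized variational EM in general stochastic block models. arXiv:2610.04376, 2026.

D. Pati, A. Bhattacharya, and Y. Yang. On statistical optimality of variational Bayes. In *Proceedings of AISTATS*, 2018. arXiv:1712.08983.

W. H. Wong and X. Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Annals of Statistics*, 23(2), 1995.

F. Zhang and C. Gao. Convergence rates of variational posterior distributions. *Annals of Statistics*, 48(4), 2020. arXiv:1712.02519.

Y. Zhao, N. Hao, and J. Zhu. Variational estimators of the degree-corrected latent block model for bipartite networks. *Journal of Machine Learning Research*, 25, 2024. arXiv:2206.08465.
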